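# Neural Black-box Optimization with Unknown Constraints via a Second-Moment Bound on Expected Improvement

Claude

*Autonomous unpublished manuscript*

**Abstract**

Neural networks are attractive surrogates for optimizing expensive functions under unknown constraints. Phan-Trong, Tran and Gupta claim that their Neural-CBO algorithm has cumulative regret and constraint violation $O(\gamma_T\sqrt T)$, where $\gamma_T$ is the maximum information gain. **That theorem is false in its stated generality, so we do not prove it at full strength.** Its step size is too small to learn a constraint, and on a two-point domain the violation is linear. We prove two positive results instead. First, for sufficiently wide networks, the claim holds on every domain with interior in dimension at least two, for an elementary reason unrelated to the algorithm. Second, after a repair of the weight update and of the Expected Improvement (EI) rule, the claimed rates hold on every bounded domain. The EI analysis reduces to one second-moment inequality and one telescoping sum. The network estimates are proved from textbook concentration inequalities.

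## 1 INTRODUCTION

Constrained black-box optimization must learn the objective and the feasible region from the same costly evaluations. Xu et al. [2023] control violations by querying only where every constraint has a nonpositive lower confidence bound (LCB). Phan-Trong, Tran and Gupta [PTG] combine this rule with EI and wide ReLU networks. Their Theorem 4.2 is the subject of this paper.

The harder part of such an analysis is EI. Bull [2011] compared EI with the true improvement in the noiseless case. With noise, Wang and de Freitas [2014] inflate the posterior deviation and take the best posterior mean as incumbent. Tran-The et al. [2022], on whom [PTG] relies, use the best sampled mean and a telescoping argument, but measure regret at reported points rather than at queries. For queries, one must also exclude choices whose predicted value is poor. Nguyen et al. [2017] use a stopping threshold for this, and Wang et al. [2025] use a global lower bound on the variance. Both then invert a Gaussian tail. Wang et al. [2026] invert the EI function to obtain simple-regret guarantees.

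We replace these steps by an inequality of Scarf [1958], together with a small margin in the improvement. Such margins go back to Kushner [1964], and a related Gaussian estimate appears in Tong et al. [2026]. The combination needs no variance lower bound and no tail inversion, and it loses no logarithm.

The other ingredients adapt known ideas. The violation argument is that of Xu et al. [2023], and the noise bound is the mixture argument of Abbasi-Yadkori et al. [2011]. Kalman-type weight updates were used for neural bandits by Duran-Martin et al. [2022]. Our network lemma follows the pattern counting of Xu and Zhu [2024] and the perturbation argument of Allen-Zhu et al. [2019]. Kassraie and Krause [2022] and Deb et al. [2023] observed that neural bandit bounds can be vacuous.

We make three contributions:

- We give a short proof of the claim of [PTG], for their unchanged algorithm, on domains containing a segment whose line misses the origin (Theorem 4.2).
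- We disprove the claim on general bounded domains (Theorem 4.3).
- We prove the claimed rates on all bounded domains for a repaired one-pass algorithm (Theorem 4.4), using no lemma of [PTG] and no earlier theorem on EI or neural tangent kernels.

## 2 PROBLEM SETTING

The task is to minimize $f$ over a bounded set $\mathcal D\subset\mathbb R^d$ subject to $c_i\le0$ for $i=1,\dots,K$. Let $x^*$ be a feasible minimizer. Each of $T\ge2$ queries $x_t$ returns noisy values of all $K+1$ functions. We rescale the inputs so that $\mathcal D$ lies in the unit ball. As in [PTG], acquisition maxima are assumed to be attained.

## 3 NEURAL-CBO AND ITS REPAIR

### 3.1 THE NEURAL NETWORK FOR A FUNCTION $f_a$

Each $f_a\in\{f,c_1,\dots,c_K\}$ has its own network, with the architecture of [PTG], depth $L$ and width $m=2n\ge4$:
$$h_0=x,\qquad z_l=W^{(l)}h_{l-1},\qquad h_l=m^{-1/2}z_l^+,\qquad a(x;W)=q^\top h_L .$$
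Here $z^+=\max(z,0)$ coordinatewise. The initialization is
$$W_0^{(1)}=\begin{pmatrix}\Psi_1\\ \Psi_1\end{pmatrix},\qquad W_0^{(l)}=\begin{pmatrix}\Psi_l&0\\0&\Psi_l\end{pmatrix}\ (l\ge2),\qquad q=(\hat q,-\hat q).$$
The $\Psi_l$ are independent standard Gaussian matrices, and $\hat q$ is an independent vector of fair signs that is never trained. Thus $a(\cdot\,;W_0)=0$. The norm of a single matrix is its operator norm, and the norm of the whole parameter vector is Euclidean.

### 3.2 NEURAL TANGENT KERNEL

**Definition 3.1.** Put $g(x)=\nabla_Wa(x;W_0)$ and $\hat k(x,x')=\langle g(x),g(x')\rangle$. Let $\theta_0$ be the angle between $x$ and $x'$, and set
$$F(\cos\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi},\qquad \cos\theta_l=F(\cos\theta_{l-1}),\qquad p_l=\frac{\pi-\theta_{l-1}}{2\pi}.$$
The neural tangent kernel, which is the limit of $\hat k$ by Lemma A.1, is
$$k(x,x')=\|x\|\|x'\|\sum_{l=1}^L\omega_l\cos\theta_{l-1}\prod_{j=l}^Lp_j,\qquad \omega_1=2^{1-L},\quad \omega_l=2^{3-l-L}\ (l\ge2).\tag{1}$$

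For standard Gaussians $Z,Z'$ with correlation $\cos\theta_{l-1}$, we have $\cos\theta_l=2\mathbb E[Z^+Z'^+]$ and $p_l=\Pr(Z\ge0,Z'\ge0)$ [Cho and Saul, 2009]. By induction, $\cos\theta_l$ and the covariance $p_l-\frac14$ are positive semidefinite kernels. Hence so is each summand of (1). Also $0\le F'\le1$ and $k(x,x)\le(2L-1)2^{1-2L}\le\frac12$.

**Assumption 3.2.** The function $f_a$ has norm at most $B_a$ in the reproducing kernel Hilbert space (RKHS) of $k$. In particular, $|f_a|\le B_a$.

**Assumption 3.3.** The observation is $o_t=f_a(x_t)+\zeta_t$. Given the initialization, the past and $x_t$, the noise satisfies $\mathbb Ee^{\lambda\zeta_t}\le e^{\lambda^2R_a^2/2}$ for all real $\lambda$, where $R_a>0$.

### 3.3 MAXIMUM INFORMATION GAIN

Define
$$\gamma_T=\sup_{x_1,\dots,x_T\in\mathcal D}\tfrac12\log\det\big(I+[k(x_i,x_j)]_{i,j}\big),\qquad \Gamma=4\gamma_T+1 .$$
A different fixed regularizer changes $\gamma_T$ by at most a constant factor.

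Write $g_t=g(x_t)$ and $U_t=I+\sum_{j\le t}g_jg_j^\top$. Neural-CBO already maintains $U_t^{-1}$. The repaired update uses it in place of a scalar step size, with the gradient taken at initialization:
$$W_t=W_{t-1}+U_t^{-1}g_t\,\big(o_t-a(x_t;W_{t-1})\big).\tag{2}$$
For $\delta\in(0,1)$, the prediction and confidence width at round $t$ are
$$\mu_{a,t}(x)=a(x;W_{t-1}),\qquad s_{a,t}(x)=\beta_a\big(\sigma_t(x)+T^{-1/2}\big),$$
where
$$\sigma_t(x)^2=g(x)^\top U_{t-1}^{-1}g(x),\qquad \beta_a=1+B_a+R_a\sqrt{\Gamma+2\log(1/\delta)} .$$

**Condition 3.4.** With $C_L$ the constant of Lemma A.1, put
$$\Lambda=d\log(m/\delta),\qquad \eta=C_L(\Lambda^4/m)^{1/6},\qquad r_a=\sqrt T\big(1+B_a+R_a\sqrt{2\log(2T/\delta)}\big).$$
The width satisfies $\eta r_a^2\le T^{-1/2}$.

For fixed $L,B_a,R_a,\delta$ and large $T$, it suffices that $m\ge d^9T^{10}$. This has the form of the condition $m\ge d^9T^{\Omega(\nu LC^L)}$ in [PTG], whose exponent is unspecified.

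**Lemma 3.5.** *Under Assumptions 3.2 and 3.3 and Condition 3.4, update (2) satisfies the following with probability at least $1-3\delta$:*
$$|f_a(x)-\mu_{a,t}(x)|\le s_{a,t}(x)\quad(x\in\mathcal D,\ t\le T),\qquad \sum_{t=1}^Ts_{a,t}(x_t)^2\le6\beta_a^2\Gamma .$$

### 3.4 THE ALGORITHMS

**Neural-CBO** [PTG] takes one gradient step per observation, of size $\alpha_t\le\nu/(T+1)^2$. It optimizes an EI function, built from the objective data alone, over the points satisfying
$$\mu_{c_i,t}(x)-\tilde\beta_{c_i,t}\,\sigma_t(x)-\frac{\mathcal E(m)}{T+1}\le0\quad\text{for all } i.\tag{3}$$
Here $\sigma_t$ belongs to the network for $c_i$, $\tilde\beta_{a,t}=B_a+R_a\sqrt{\gamma_t+2+2\log(1/\delta)}$, and $0\le\mathcal E(m)=O(C^{2L}L^{3/2}m^{11/36})$.

For the repair, let $\rho(u,s)=\mathbb E(u+sZ)^+$ with $Z\sim N(0,1)$, and let $\epsilon=\beta_f\sqrt{\Gamma/T}$.

**Algorithm 1.** For $t=1,\dots,T$:

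1. Form $\mathcal D_t=\{x\in\mathcal D:\mu_{c_i,t}(x)\le s_{c_i,t}(x)\text{ for all }i\}$. If it is empty, use $\mathcal D$.
2. Set $\xi_t=\max\{\min_{j<t}\mu_{f,t}(x_j),\ \inf_{\mathcal D_t}\mu_{f,t}\}$, omitting the first entry when $t=1$.
3. Query a maximizer $x_t$ of $\rho\big(\xi_t+\epsilon-\mu_{f,t}(x),\,s_{f,t}(x)\big)$ over $\mathcal D_t$.
4. Update each network by (2).

The EI rule differs from that of [PTG] in three ways. Its scale is the confidence width rather than $\sigma_t$. Its margin is $\epsilon$ rather than $\mathcal E(m)$. Its incumbent is clipped, so that an infeasible sample cannot set an unreachable target.

## 4 THEORETICAL ANALYSIS

### 4.1 METRICS

**Definition 4.1.** The cumulative positive regret and cumulative violations are
$$R_T^+=\sum_{t=1}^T[f(x_t)-f(x^*)]^+,\qquad V_{c_i,T}=\sum_{t=1}^T[c_i(x_t)]^+ .$$
The ordinary cumulative regret $R_T$ is at most $R_T^+$.

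### 4.2 ASSUMPTIONS AND BOUNDS FOR OBJECTIVE FUNCTION AND CONSTRAINTS

Let Assumptions 3.2 and 3.3 hold for all $K+1$ functions. Theorem 4.2 of [PTG] makes two claims about Neural-CBO, with probability at least $1-\delta\exp(\Omega(C^{-L}m^{1/36}))$:

**(I)** Each of $R_T^+$ and $V_{c_i,T}$ is at most
$$2\tilde\beta_{a,T}\sqrt{\frac{B_aT}{\log(B_a+1)}(2\gamma_T+1)}+2\mathcal E(m)$$
for the corresponding function $f_a$.

**(II)** Both $R_T$ and $V_{c_i,T}$ are $O(\gamma_T\sqrt T)$.

**Theorem 4.2.** *Every sequence of queries satisfies the following.*

*(a) If $m\ge T^{36/11}$, then (I) holds with $\mathcal E(m)=m^{11/36}\max_aB_a$.*

*(b) If $\mathcal D$ contains a segment of positive length whose line misses the origin, then (II) holds, with a constant depending on $\mathcal D$, $L$ and the $B_a$.*

This gives both claims on any domain with interior in dimension $d\ge2$, once the exponent in the width condition is at least $36/11$. They hold because the bounds are then at least linear in $T$. When the bounds are sublinear, they can fail.

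**Theorem 4.3.** *Fix $L\ge1$ and $\nu>0$. Take $\mathcal D=\{-1,1\}$, $f=0$, and independent centered noise bounded by $1$, possibly zero. The constraints $c(x)=x$ and $c(x)=-x$ both satisfy Assumption 3.2 with $B_c=2^{L+1}$, and $\gamma_T=O(\log T)$. For all sufficiently large $T$ and $m$, any permitted step sizes, and any $\delta$ and $\mathcal E(m)$, one of these two single-constraint problems makes Neural-CBO satisfy*
$$\Pr(V_{c,T}\ge T/2)\ge0.49 .$$

Taking $\delta$ very small does not save the claims. The bounds depend on $\delta$ only through $R_c^2\log(1/\delta)$, and zero noise permits every $R_c>0$. So (II) fails at all large widths. Claim (I) fails for large $m=o(T^{36/11})$, which includes the linear width asserted in Remark 4.3 of [PTG].

The error is in their Lemma B.9, which equates the gradient iterate with the ridge estimator up to a vanishing term. Its proof drops the factor $\alpha^{-1}$ contained in $(\alpha I+\alpha G^\top G)^{-1}$.

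Our main theorem recovers the rates.

**Theorem 4.4.** *Under Condition 3.4 for each network, with probability at least $1-3(K+1)\delta$, Algorithm 1 satisfies*
$$R_T\le R_T^+\le60\,\beta_f\sqrt{T\Gamma},\qquad V_{c_i,T}\le5\,\beta_{c_i}\sqrt{T\Gamma}\quad(i=1,\dots,K).$$
*For fixed $B_a$, $R_a$, $\delta$, $L$ and $\mathcal D\ne\{0\}$, these bounds are $O(\gamma_T\sqrt T)$.*

**Remark 4.5.** Unlike (I), these bounds contain no term that grows with $m$. Their constants differ from those in (I), and we do not obtain linear width. If Assumption 3.2 and $\gamma_T$ are read with $\hat k$ in place of $k$, the proofs of Theorems 4.3 and 4.4 still apply.

## 5 CONCLUSION

The Neural-CBO guarantee holds on full-dimensional domains with $d\ge2$ because it is vacuous there, and it fails on a domain where it would be informative. A preconditioned one-pass update and a recalibrated EI rule achieve the intended rates on every bounded domain. The analysis of that rule uses only the mean and variance of the Gaussian and the fact that $\Pr(Z\ge1)>1/7$.

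## A DETAILED THEORETICAL ANALYSIS

### A.1 PROOFS OF THE MAIN RESULTS

#### A.1.1 Proof of Lemma 3.5

We drop the subscript $a$ and work on the intersection of three events, each of probability at least $1-\delta$.

The first is the event of Lemma A.1. By Condition 3.4, it gives $|\hat k-k|\le1/T$, hence $\|g\|\le1$. It also gives a linearization error of at most $T^{-1/2}$ within distance $r$ of $W_0$. (The condition implies $1\le r\le\sqrt m$.)

The second is $\max_t|\zeta_t|\le R\sqrt{2\log(2T/\delta)}$.

For the third, let $S_t=\sum_{j\le t}\zeta_jg_j$. By Assumption 3.3, the process
$$\mathbb E_{w\sim N(0,I)}\exp\Big(\frac{\langle w,S_t\rangle}{R}-\frac12\sum_{j\le t}\langle w,g_j\rangle^2\Big)=\frac{\exp\big(S_t^\top U_t^{-1}S_t/(2R^2)\big)}{\sqrt{\det U_t}}$$
is a nonnegative supermartingale starting at $1$. Ville's maximal inequality keeps it below $1/\delta$ with probability at least $1-\delta$. On that event, for all $t$,
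$$S_t^\top U_t^{-1}S_t\le R^2\big(\log\det U_t+2\log(1/\delta)\big).\tag{4}$$

**Bound the widths.** Let $H$ and $H+E$ be the Gram matrices of $k$ and $\hat k$ on the $T$ queries. Then $\operatorname{tr}E\le1$ and $\|E\|\le1$. By concavity of $\log\det$,
$$\log\det U_T\le\log\det(I+H)+\operatorname{tr}E-\operatorname{tr}\big(H(I+H)^{-1}E\big)\le2\log\det(I+H)+1\le\Gamma,$$
where we used $\lambda/(1+\lambda)\le\log(1+\lambda)$. Since $\det U_T=\prod_t(1+\sigma_t(x_t)^2)$ and $\sigma_t\le1$, we have $\sum_t\sigma_t(x_t)^2\le2\Gamma$. Therefore $\sum_ts_t(x_t)^2\le2\beta^2(2\Gamma+1)\le6\beta^2\Gamma$.

**Solve the update.** Put $\Delta_t=W_t-W_0$ and $e_t=a(x_t;W_{t-1})-\langle g_t,\Delta_{t-1}\rangle$. Equation (2) says $U_t\Delta_t=U_{t-1}\Delta_{t-1}+g_t(o_t-e_t)$. With $G_t=[g_1,\dots,g_t]$, this gives
$$\Delta_t=U_t^{-1}G_t\,(o_j-e_j)_{j\le t}.$$
Since $\|U_t^{-1}G_t\|\le1$, induction gives $|e_t|\le T^{-1/2}$ and $\|\Delta_t\|\le r$ for every $t$.

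**Bound the error.** Fix $x$ and $t$. Abbreviate $G=G_{t-1}$, $U=U_{t-1}$, $g=g(x)$ and $\sigma=\sigma_t(x)$, and put $v=G^\top U^{-1}g$. Then $g-Gv=U^{-1}g$, so $\|g-Gv\|^2+\|v\|^2=\sigma^2$. The solved update gives
$$|f(x)-\mu_t(x)|\le\Big|f(x)-\sum_jv_jf(x_j)\Big|+|g^\top U^{-1}S_{t-1}|+\Big(\Big|\sum_jv_je_j\Big|+T^{-1/2}\Big).$$
By Cauchy–Schwarz in the RKHS, $|\hat k-k|\le1/T$ and $\|v\|_1\le\sqrt T\|v\|$, the first term is at most
$$B\sqrt{\|g-Gv\|^2+(1+\|v\|_1)^2/T}\le B(\sigma+T^{-1/2}).$$
By (4), the second is at most $\sigma R\sqrt{\Gamma+2\log(1/\delta)}$. The third is at most $\sigma+T^{-1/2}$. Their sum is at most $s_t(x)$. ∎

#### A.1.2 Proof of Theorem 4.2

Always $R_T^+\le2B_fT$ and $V_{c_i,T}\le B_{c_i}T$. This proves (a). For (b), it remains to show $\gamma_T=\Omega(\sqrt T)$.

On a line at distance $h>0$ from the origin, the kernel $\langle x,x'\rangle-h^2$ is positive semidefinite. Keep the first summand of (1) and use $p_j\succeq\frac14$. The Schur product theorem gives $k\succeq c(\pi-\theta_0)$ on the segment, for some $c>0$.

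Let the segment subtend the angle $\vartheta>0$, and choose $N+1$ points on it at equal angular spacing. The Gram matrix of $\pi-\theta_0$ is $P_{ij}=\pi-|i-j|\vartheta/N$. The $N\times(N+1)$ matrix $A$ of consecutive differences satisfies $APA^\top=(2\vartheta/N)I$ and $\|A\|\le2$. So the Gram matrix of $k$ has $N$ eigenvalues that are at least $c\vartheta/(2N)$.

Repeating every point $N$ times multiplies these eigenvalues by $N$. With $N=\lfloor\sqrt{T/2}\rfloor$, this uses at most $T$ points. Hence $\gamma_T\ge\frac N2\log(1+c\vartheta/2)$. ∎

#### A.1.3 Proof of Theorem 4.3

Since $p_1(1,-1)=0$, the first summand of (1) shows that the Gram matrix of $k$ on $\mathcal D$ dominates $2^{1-2L}I$. Thus $\pm x$ have RKHS norm at most $2^L$. Every Gram matrix of queries has rank at most two, so $\gamma_T\le\log(1+T)$.

Apply Lemma A.1 to the constraint network, with failure probability $0.02$. For large $m$, it gives $4^{-L}\le\|g(x)\|^2\le1$ on $\mathcal D$. Hence $U_t\preceq(1+T)I$ and
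$$\tilde\beta_{c,t}\,\sigma_t(x)\ge2^{L+1}\cdot2^{-L}/\sqrt{1+T}=2/\sqrt{1+T}.$$

While $\|W-W_0\|\le1$, each layer has norm at most $4\sqrt m$. With $\kappa=\sqrt L\,4^{L-1}$, multiplying layer norms gives $\|\nabla_Wa\|\le\kappa$ and $|a(x;W)|\le\kappa\|W-W_0\|$. A gradient step therefore moves $W$ by at most $\nu\kappa(2+\kappa)/(T+1)^2$. For large $T$, induction keeps all iterates in this ball and gives
$$|\mu_{c,t}(x)|\le\nu\kappa^2(2+\kappa)/T<2/\sqrt{1+T}.$$
So both points pass test (3) in every round, whatever the constraint observations are.

Run the two problems with the same initialization, objective noise and tie-breaking. On the event above they make identical queries. Since $x_t^++(-x_t)^+=1$, their violations sum to $T$. One of the two problems thus has $V_{c,T}\ge T/2$ with probability at least $0.98/2$. ∎

#### A.1.4 Proof of Theorem 4.4

Work on the event that Lemma 3.5 holds for all $K+1$ functions. Then $x^*\in\mathcal D_t$ for all $t$, and Cauchy–Schwarz gives $\sum_ts_{a,t}(x_t)\le\beta_a\sqrt{6T\Gamma}$.

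**Bound the cumulative violation.** Since $x_t\in\mathcal D_t$, we have $c_i(x_t)\le2s_{c_i,t}(x_t)$. Sum over $t$ and use $2\sqrt6<5$.

**Bound the cumulative regret.** Write
$$\mu_t=\mu_{f,t},\qquad s_t=s_{f,t}(x_t),\qquad u_t=\xi_t+\epsilon-\mu_t(x_t),\qquad E_t=\rho(u_t,s_t).$$
The maximal EI value $E_t$ satisfies
$$E_t\ge\epsilon,\qquad 7E_t\ge\xi_t+\epsilon-f(x^*),\qquad 4E_t(E_t-u_t)\le s_t^2 .$$
The first inequality follows from $\rho(u,s)\ge u$ and $\xi_t\ge\inf_{\mathcal D_t}\mu_t$. For the second, evaluate EI at $x^*$ and keep only the event $Z\ge1$. The third is Scarf's inequality: for $Y=u_t+s_tZ$,
$$4\,\mathbb EY^+\,\mathbb E(-Y)^+=(\mathbb E|Y|)^2-(\mathbb EY)^2\le\operatorname{Var}Y .$$
Together they give
$$f(x_t)-f(x^*)\le\mu_t(x_t)+s_t-f(x^*)\le7E_t-u_t+s_t\le6u_t+s_t+\frac{7s_t^2}{4\epsilon}.\tag{5}$$

To bound $u_t$, set $M_0=f(x_1)$ and $M_t=\min_{j\le t}(f(x_j)+s_j)$ for $t\ge1$. The quantity $I_t=M_{t-1}-M_t+2s_t$ is nonnegative, and we claim $u_t\le\epsilon+I_t$. This is immediate if $\xi_t=\inf_{\mathcal D_t}\mu_t$. Otherwise $\xi_t=\min_{j<t}\mu_t(x_j)\le M_{t-1}$, because the widths $s_{f,t}(x)$ are nonincreasing in $t$. The claim then follows from $\mu_t(x_t)\ge f(x_t)-s_t\ge M_t-2s_t$.

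Substituting in (5) gives a nonnegative upper bound, which therefore also bounds the positive part. The $M_t$ telescope, so
$$R_T^+\le6T\epsilon+13\sum_ts_t+\frac7{4\epsilon}\sum_ts_t^2+6(M_0-M_T)\le\Big(6+13\sqrt6+\frac{21}2\Big)\beta_f\sqrt{T\Gamma}+12B_f .$$
Since $\beta_f\sqrt{T\Gamma}\ge\sqrt2B_f$, this is at most $60\beta_f\sqrt{T\Gamma}$. ∎

### A.2 TECHNICAL LEMMA

**Lemma A.1.** *There is $C_L\ge1$, depending only on $L$, with the following property. If $\eta=C_L(\Lambda^4/m)^{1/6}\le1$, then with probability at least $1-\delta$,*
$$\|W_0^{(l)}\|\le3\sqrt m,\qquad|\hat k(x,x')-k(x,x')|\le\eta,\qquad|a(x;W_0+\Delta)-\langle g(x),\Delta\rangle|\le\eta r^2$$
*simultaneously for all $l$, all $x,x'$ in the unit ball, all $1\le r\le\sqrt m$ and all $\|\Delta\|\le r$.*

*Proof.* By positive homogeneity, take $x,x'$ to be unit vectors. Primes denote values at $x'$, and implied constants depend only on $L$. Put $\tau=(\Lambda/m)^{1/3}\le C_L^{-2}$, which is as small as we need.

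We use four textbook facts [Vershynin, 2018].

- **(F1)** An $n\times n'$ standard Gaussian matrix with $n'\le n$ has norm at most $3\sqrt n$, except with probability $e^{-n/2}$.
- **(F2, Bernstein)** An average of $n$ i.i.d. variables of sub-exponential norm $O(1)$ is within $\tau$ of its mean, except with probability $2e^{-\Omega(n\tau^2)}$.
- **(F3, Hanson–Wright and Hoeffding)** Let $\psi\in\mathbb R^n$ have independent standard Gaussian or sign entries. If $\|A\|=O(1)$, then $|\psi^\top A\psi-\operatorname{tr}A|\le n\tau$, except with probability $2e^{-\Omega(n\tau^2)}$. Also $\Pr(|\langle\psi,v\rangle|>u\|v\|)\le2e^{-u^2/2}$.
- **(F4, Sauer)** For $n$ linear forms $\ell_i$ on $\mathbb R^d$, the vector $(\mathbf 1\{\ell_i(x)\ge0\})_i$ takes at most $(n+1)^d$ values.

We apply (F2) and (F3) conditionally on earlier layers, $m^{O(d)}=e^{O(\Lambda)}$ times in all, with $u$ a large multiple of $\sqrt\Lambda$. Since $n\tau^2=\Lambda/(2\tau)$, the total failure probability, including that of (F1), is at most $e^{-\Lambda}\le\delta$. Fact (F1) gives the first assertion.

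At initialization, let $D_l=\operatorname{diag}(\mathbf 1\{z_l\ge0\})$, $b_L=q$ and $b_{l-1}=m^{-1/2}W_0^{(l)\top}D_lb_l$. The $l$-th block of $g$ is $m^{-1/2}D_lb_lh_{l-1}^\top$, so
$$\hat k(x,x')=\sum_l\langle h_{l-1},h'_{l-1}\rangle\cdot\tfrac1m\,b_l^\top D_lD_l'b_l' .\tag{6}$$
Let $\bar D_l$ be the first half of $D_l$. Let $\bar h_0=x$, and let $\bar h_l=\sqrt{2/n}\,(\Psi_l\bar h_{l-1})^+$, which is $2^l$ times the first half of $h_l$.

**Forward pass.** We claim that, uniformly in $x,x'$,
$$\langle\bar h_l,\bar h_l'\rangle=\cos\theta_l+O(\tau),\quad \tfrac1n\operatorname{tr}(\bar D_l\bar D_l')=p_l+O(\sqrt\tau),\quad \#\{i:|(\Psi_l\bar h_{l-1})_i|\le\tau\}=O(n\tau).\tag{7}$$
First take $x,x'$ in a $1/m$-net of the sphere, of size at most $(3m)^d$. The first estimate follows by induction from (F2) and the Gaussian formulas of Section 3.2, since $F$ is 1-Lipschitz. The angle between $\bar h_{l-1}$ and $\bar h'_{l-1}$ is then $\theta_{l-1}+O(\sqrt\tau)$. Now (F2) gives the second estimate, and the third with threshold $2\tau$.

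By (F1), moving to the nearest net point changes $\bar h_l$ by $O(1/m)$. It changes each coordinate of $\Psi_l\bar h_{l-1}$ by $O(m^{-1/2})\le\tau$. So only $O(n\tau)$ activations change, and (7) holds on the whole sphere.

**Backward pass.** Once $\bar D_1,\dots,\bar D_{j-1}$ are fixed, $\bar h_{j-1}$ is linear in $x$. By (F4), the first $j$ layers have at most $(n+1)^{dj}$ activation patterns. The list of these patterns depends only on $\Psi_1,\dots,\Psi_j$.

Fix $l$, and define
$$A_l=\bar D_l\bar D_l',\qquad A_j=m^{-1}\bar D_j\Psi_jA_{j-1}\Psi_j^\top\bar D_j'\quad(j>l).$$
These matrices have norm $O(1)$, and $\frac1mb_l^\top D_lD_l'b_l'=\frac1n\hat q^\top A_L\hat q$. As $x,x'$ vary, $A_{j-1}$ ranges over a list of $m^{O(d)}$ matrices that is independent of $\Psi_j$. Applying (F3) to each row $\psi_i$ of $\Psi_j$, and then (7), gives
$$\frac{\operatorname{tr}A_j}n=\frac1{mn}\sum_i(\bar D_j\bar D_j')_{ii}\,\psi_i^\top A_{j-1}\psi_i=\frac{p_j}2\cdot\frac{\operatorname{tr}A_{j-1}}n+O(\sqrt\tau).$$
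Applying (F3) to $\hat q$ now yields
$$\tfrac1n\hat q^\top A_L\hat q=2^{l-L}\prod_{j=l}^Lp_j+O(\sqrt\tau).$$
For $l\ge2$, we have $\langle h_{l-1},h_{l-1}'\rangle=2^{3-2l}\cos\theta_{l-1}+O(\tau)$. Thus (6) equals (1) up to $O(\sqrt\tau)$, which proves the second assertion.

Each coordinate of $b_l$ has the form $\langle\hat q,v\rangle$, where $\|v\|=O(1)$ and $v$ belongs to a list of $m^{O(d)}$ vectors independent of $\hat q$. So (F3) also gives $\|b_l\|_\infty=O(\sqrt\Lambda)$. By (F1), $\|b_l\|=O(\sqrt m)$.

**Linearization.** Use tildes for values at $W_0+\Delta$, and put
$$w_l=\tilde z_l-z_l=W_0^{(l)}(\tilde h_{l-1}-h_{l-1})+\Delta^{(l)}\tilde h_{l-1}.$$
Induction gives $\|\tilde h_l\|=O(1)$, $\|w_l\|=O(r)$ and $\|\tilde h_l-h_l\|=O(r/\sqrt m)$.

The ReLU remainder $\chi_l=\tilde z_l^+-z_l^+-D_lw_l$ satisfies $|\chi_{l,i}|\le|w_{l,i}|\,\mathbf 1\{|z_{l,i}|\le|w_{l,i}|\}$. By (7), only $O(m\tau)$ coordinates have $|z_{l,i}|\le2^{1-l}\tau$. Use Cauchy–Schwarz on these, and $|\chi_{l,i}|=O(w_{l,i}^2/\tau)$ on the others. Since $m\tau^3\ge1$,
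$$\|\chi_l\|_1=O\big(r\sqrt{m\tau}+r^2/\tau\big)=O(r^2\sqrt{m\tau}).$$

Finally, multiply $\tilde h_l-h_l=m^{-1/2}(D_lw_l+\chi_l)$ by $b_l^\top$ and telescope over $l$:
$$a(x;W_0+\Delta)-\langle g(x),\Delta\rangle=m^{-1/2}\sum_lb_l^\top\big[D_l\Delta^{(l)}(\tilde h_{l-1}-h_{l-1})+\chi_l\big].$$
The right side is $O(r^2m^{-1/2}+r^2\sqrt{\Lambda\tau})$. Since $\sqrt{\Lambda\tau}=(\Lambda^4/m)^{1/6}$, the third assertion follows. ∎
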